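\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Weighted Procedures under Positive Dependence:\\ Exact Level, Admissibility, and Uniform Improvements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The critical values of the weighted Holm procedure (WHP) cannot be enlarged under arbitrary dependence. We ask what should replace WHP when the null $p$-values are positively regression dependent (PRDS), the standard condition for the Hochberg and Hommel procedures. We introduce the weighted integral procedure (WIP), a one-pass rule with closed-form critical values. For all weights and any number of hypotheses, WIP controls the familywise error rate (FWER) under PRDS, attains the nominal level exactly for every nonempty set of independent uniform true nulls, and is admissible among all procedures. It is monotone and consonant, and it dominates WHP and, for equal weights, Hochberg's procedure. These conclusions hold whether hypotheses are ordered by raw $p$-values, by weighted $p$-values, or in advance. The same method of proof gives an explicit uniform improvement of the closed weighted Simes procedure under PRDS. In particular, Hommel's procedure is inadmissible under PRDS for three or more hypotheses, and the hybrid Hochberg--Hommel procedure is valid under PRDS. Finally, every monotone Bonferroni-based procedure, including every graphical procedure, has a step-up version that is valid under PRDS, whereas Rom's procedure is not.
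\end{abstract}

\section{Introduction}

Weights allow a multiple testing procedure to favor the hypotheses that matter most in a clinical trial. \citet{li2026} compared the two weighted step-down procedures in common use: WHP \citep{holm1979}, which orders the weighted $p$-values, and its alternative WAP \citep{bh1997}, which orders the raw $p$-values. They showed that WHP dominates WAP and that its critical values cannot be raised under arbitrary dependence. The distributions behind this optimality result make small $p$-values mutually exclusive. Clinical endpoints, and comparisons with a shared control, tend instead to be positively correlated. In that setting WHP can be improved, and the two questions return. Which weighted procedure cannot be improved, and how should it order the hypotheses?

\smallskip
The existing answers are incomplete even for equal weights. The procedures of \citet{hochberg1988} and \citet{hommel1988} are valid under positive dependence \citep{sarkar1998,by2001}, but with three or more independent true nulls they leave part of the level unused. Procedures designed to recover it were developed by \citet{rom1990}, \citet{gou2014}, \citet{zehetmayer2024} and \citet{karmakar2025}. Their proofs require independence or a specified joint distribution. For the hybrid Hochberg--Hommel procedure of \citet{gou2014}, validity under positive dependence was supported by simulation. The \v{S}id\'ak version of Holm's procedure is exact under independence and valid under positive dependence, but it gives up the step-up rejections, and at $\alpha=0.05$ its critical values exceed Holm's by less than $3\%$. For the false discovery rate, \citet{goeman2026} recently improved the Benjamini--Hochberg procedure uniformly under PRDS. We know of no corresponding improvement of Hommel's procedure, and of no admissible improvement of Hochberg's, with proven validity under PRDS.

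\smallskip
Unequal weights add a further difficulty. \citet{tamhane2008} found that the step-up counterparts of the two weighted Holm procedures suffer from loss of FWER control and of monotonicity. They recommended closed testing with weighted Simes tests, despite its lack of a simple stepwise form. For graphical procedures \citep{bretz2009}, Simes tests are likewise used through the full closure \citep{bretz2011}. Graphical treatments of step-up testing exist for equal weights \citep{xi2019} and under sufficient conditions on the graph \citep{gou2024}.

\smallskip
This paper gives three results. The first is a new procedure, WIP. In its raw-ordered form, it works downward from the largest $p$-value and rejects $H_i$ when
\[
\frac{P_i}{w_i}\le\int_{P_i}^{\alpha}\frac{dt}{\text{total weight of the retained hypotheses with $p$-value above $t$}} .
\]
WIP dominates WHP and, for equal weights, Hochberg's procedure. It is exact under independence, valid under PRDS, and admissible (Theorems~\ref{thm:power}, \ref{thm:fwer} and~\ref{thm:adm}). The same holds for the weighted ordering, so neither ordering uniformly improves on the other. The second result is that the closed weighted Simes procedure is inadmissible under PRDS for all weights and all $m\ge3$, with an explicit improvement (Theorem~\ref{thm:asp}). The third is that every graphical procedure has a valid step-up version (Theorem~\ref{thm:graph}). All three validity proofs rest on one inequality, Lemma~\ref{lem:key}, which extends the dependency-control argument of \citet{br2008}.

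Section~\ref{sec:prelim} fixes notation and defines WIP. Section~\ref{sec:ctp} gives its closed testing form, power and error rate. Section~\ref{sec:graph} treats graphical procedures, and Section~\ref{sec:adj} adjusted $p$-values. Section~\ref{sec:opt} contains the optimality results. Section~\ref{sec:data} revisits a clinical example, Section~\ref{sec:conc} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Let $H_i$, $i\in M=\{1,\dots,m\}$, be hypotheses with $p$-values $P_i$, fixed weights $w_i>0$ and weighted $p$-values $\tilde P_i=P_i/w_i$. For $J\subseteq M$, write $w(J)=\sum_{j\in J}w_j$ and $H_J=\bigcap_{j\in J}H_j$. We abbreviate $J\setminus\{i\}$ and $J\cup\{i\}$ to $J-i$ and $J+i$. The set of true nulls is $I_0$, and the FWER is the probability of rejecting some $H_i$ with $i\in I_0$. The level is $\alpha\in(0,1)$. We always assume $\Pr(P_i\le x)\le x$ for $i\in I_0$ and $x\in[0,1]$.

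\begin{definition}[PRDS]\label{def:prds}
The $p$-values satisfy PRDS if, for every $i\in I_0$, the conditional distribution of $(P_j)_{j\in I_0-i}$ given $P_i=x$ is stochastically nondecreasing in $x$. That is, the conditional probability of each increasing Borel set is nondecreasing in $x$.
\end{definition}

This is the original condition of \citet{by2001}, imposed only on the true nulls. It holds under independence, under multivariate total positivity of order two, and for one-sided tests based on jointly normal statistics with nonnegative correlations.

A procedure is \emph{$p$-value monotone} if lowering $p$-values never removes a rejection. One procedure \emph{dominates} another if its rejection set always contains that of the other. A closed testing procedure (CTP) rejects $H_J$ when the local tests of all $H_K$, $K\supseteq J$, reject. It is \emph{consonant} if rejection of $H_J$ implies rejection of some $H_i$, $i\in J$.

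\subsection{Existing weighted procedures}

WHP and WAP both start from $J=M$, select one $i\in J$, and stop unless $P_i\le\alpha w_i/w(J)$. If the inequality holds, they reject $H_i$, delete $i$ from $J$, and repeat. WHP selects the smallest $\tilde P_i$, and WAP the smallest $P_i$. Hochberg's procedure rejects the hypotheses with the $r$ smallest $p$-values, where $r$ is the largest index with $P_{(r)}\le\alpha/(m-r+1)$.

The weighted Simes test of \citet{bh1997} rejects $H_J$ if
\begin{equation}\label{eq:simes}
P_j\le\alpha\,\frac{w(\{l\in J:P_l\le P_j\})}{w(J)}\quad\text{for some }j\in J.
\end{equation}
We call its closure the closed weighted Simes procedure (CWS). For equal weights, CWS is Hommel's procedure.

\subsection{The weighted integral procedure}

An \emph{ordering} is a prespecified family of continuous, strictly increasing functions $g_i:[0,1]\to\mathbb R$, $i\in M$. The main examples are the raw ordering $g_i(t)=t$, the weighted ordering $g_i(t)=t/w_i$, and the fixed ordering $g_i(t)=t-2i$. The \emph{score} of $H_i$ is
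\[
Z_i=g_i(P_i)\ \text{ if }P_i\le\alpha,\qquad Z_i=\infty\ \text{ if }P_i>\alpha .
\]

\begin{procedure}[\textbf{WIP}]
If all $P_i\le\alpha$, reject all hypotheses. Otherwise start with the retained set $A=\{j:P_j>\alpha\}$ and visit the other indices in order of decreasing score, breaking ties arbitrarily. On visiting $i$, reject $H_i$ if
\begin{equation}\label{eq:wip}
\tilde P_i\le\int_{P_i}^{\alpha}\frac{dt}{w(\{j\in A:Z_j>g_i(t)\})},
\end{equation}
and add $i$ to $A$ if not.
\end{procedure}

The integral is a finite sum. For the raw ordering it can be updated in one pass after sorting. Start from $B=w(A)$, $t=\alpha$ and $\Lambda=0$, and at each visit do the following.
\begin{enumerate}
\item Set $\Lambda\gets\Lambda+(t-P_i)/B$, and then $t\gets P_i$.
\item If $\tilde P_i\le\Lambda$, reject $H_i$. Otherwise set $B\gets B+w_i$.
\end{enumerate}

\begin{remark}
For the fixed ordering, \eqref{eq:wip} becomes $P_i\le\alpha w_i/(w_i+w(A))$, and exactness is easy to see. Let all $p$-values be independent and uniform, and condition on the initial retained set $A_0$. The probability of no rejection is a product of factors $w(A)/(w(A)+w_i)$, which telescopes to $w(A_0)/w(M)$. This has mean $1-\alpha$. The integral keeps the same balance when the order depends on the data. The way the threshold accumulates as $t$ falls is reminiscent of the clinching auction of \citet{ausubel2004}.
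\end{remark}

\section{Underlying CTP and theoretical results}\label{sec:ctp}

Unless stated otherwise, the results hold for all $m$, $\alpha$, weights and orderings.

\subsection{CTP representation of WIP}

For $i\in J$ and $t\in[0,\alpha]$, let $B_i^J(t)=w(\{j\in J-i:Z_j>g_i(t)\})$. We say that $J$ \emph{releases} $i$ if $P_i\le\alpha$ and
\begin{equation}\label{eq:release}
\max_{j\in J}P_j\le\alpha\qquad\text{or}\qquad \tilde P_i\le\int_{P_i}^{\alpha}\frac{dt}{B_i^J(t)} .
\end{equation}
The local test rejects $H_J$ if $J$ releases at least one of its members.

\begin{proposition}\label{prop:ctp}
WIP is the CTP with these local tests. This CTP is consonant, and WIP is $p$-value monotone.
\end{proposition}

\subsection{Power and FWER control}

\begin{theorem}\label{thm:power}
WIP rejects every hypothesis in any set $S\subseteq M$ such that
\begin{equation}\label{eq:self}
P_i\le\frac{w_i}{w_i+w(M\setminus S)}\,\alpha\quad\text{for all }i\in S .
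\end{equation}
Consequently, WIP dominates WHP, WAP and, for equal weights, Hochberg's procedure.
\end{theorem}

The next theorem is the central result of the paper.

\begin{theorem}\label{thm:fwer}
WIP has $\mathrm{FWER}\le\alpha$ under PRDS. Moreover, for every nonempty $I_0$, its FWER equals $\alpha$ when the true null $p$-values are independent and uniform and the other $p$-values are zero.
\end{theorem}

For equal weights, write $Q_1\ge\dots\ge Q_m$ for the $p$-values in decreasing order. If $Q_1\le\alpha$, both WIP and Hommel's procedure reject everything. Otherwise Hommel's procedure rejects $H_i$ exactly when $P_i\le\alpha/h$, where
\[
h=\max\{k\le m:Q_j>(k-j+1)\alpha/k\text{ for all }j\le k\}.
\]

\begin{proposition}\label{prop:hommel}
With equal weights and the raw ordering, WIP rejects every $H_i$ with $P_i\le\alpha/(h+1)$.
\end{proposition}

Thus WIP can fall short of Hommel's threshold only by the factor $h/(h+1)$. Example~\ref{ex:log} shows that it can exceed that threshold by an unbounded factor.

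\subsection{Illustrative examples}

\begin{example}\label{ex:three}
Take $m=3$, equal weights and the raw ordering, and suppose $P_{(3)}>\alpha$. WIP rejects the hypothesis with the smallest $p$-value if and only if
\[
3P_{(1)}+\min\{P_{(2)},\alpha\}\le2\alpha .
\]
Let $\alpha=0.05$. At $p=(0.020,0.035,0.3)$, WIP rejects $H_1$, while the procedures of Holm, Hochberg and Hommel reject nothing. At $p=(0.024,0.032,0.3)$, Hommel's procedure rejects $H_1$ and WIP does not.
\end{example}

\begin{example}\label{ex:log}
Take equal weights, the raw ordering, $\alpha\le1/2$ and $p_k=(k+1)\alpha/m$ for $k=1,\dots,m$. The Simes test does not reject $H_M$, so Hommel's procedure rejects nothing. WIP rejects $H_k$ whenever $k+1\le\sum_{j=2}^{m-k}1/j$, which gives at least $\log m-O(1)$ rejections.
\end{example}

\begin{example}\label{ex:order}
Take $w=(1,2,3)$ and $\alpha=0.05$. At $p=(0.015,0.0195,0.3)$, the raw ordering rejects $H_2$ and the weighted ordering rejects nothing. At $p=(0.012,0.022,0.3)$, the weighted ordering rejects $H_1$ and the raw ordering rejects nothing. WHP makes no rejection in either case.
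\end{example}

\section{Step-up versions of graphical procedures}\label{sec:graph}

The critical values of WIP depend on the sizes of the retained $p$-values. This section determines what a step-up procedure can achieve without such dependence.

Let $\alpha_i(I)\ge0$, $i\in I\subseteq M$, be critical values that are monotone in the sense of \citet{hommel2007}: $\alpha_i(I)\le\alpha_i(J)$ whenever $i\in J\subseteq I$. The step-down procedure starts from $I=M$ and repeatedly rejects and deletes any $i\in I$ with $P_i\le\alpha_i(I)$. It is valid under arbitrary dependence if
\begin{equation}\label{eq:bonf}
\sum_{i\in I}\alpha_i(I)\le\alpha\quad\text{for all }I\subseteq M .
\end{equation}
Every graph of \citet{bretz2009} has this form, with $\alpha_i(I)$ the level at node $i$ after the nodes outside $I$ are removed.

\begin{procedure}[\textbf{Step-up version}]
Start with $A=\varnothing$. While some $i\notin A$ has $P_i>\alpha_i(A+i)$, add it to $A$. Then reject all hypotheses outside $A$.
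\end{procedure}

\begin{theorem}\label{thm:graph}
For any monotone critical values, the following hold.
\begin{enumerate}
\item[(i)] The step-up version does not depend on the order of the additions, is $p$-value monotone, and dominates the step-down procedure.
\item[(ii)] If \eqref{eq:bonf} holds, the step-up version controls the FWER under PRDS.
\item[(iii)] If $\alpha_i(\{i\})=\alpha$ for all $i$, then \eqref{eq:bonf} is also necessary for it to control the FWER under PRDS.
\end{enumerate}
\end{theorem}

At most $m^2$ critical values are evaluated. For $\alpha_i(I)=\alpha w_i/w(I)$, the step-up version rejects the largest set satisfying \eqref{eq:self}. This is a weighted Hochberg procedure, in the spirit of the conservative shortcuts of \citet{tamhane2008}, and WIP dominates it. The reverse graphical approach of \citet{gou2024} also adds nodes one at a time. Part (ii) requires no condition on the graph, and it covers critical values that come from no graph or do not exhaust $\alpha$.

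\begin{remark}
The first three critical values of \citet{rom1990} are $\alpha$, $\alpha/2$ and $\alpha/3+\alpha^2/12$. By part (iii), Rom's procedure fails to control the FWER under PRDS for $m=3$. Appending false nulls with zero $p$-values gives the same conclusion for all $m\ge3$. More generally, the level that Hochberg's procedure leaves unused cannot be recovered under PRDS by larger monotone critical values.
\end{remark}

\section{Adjusted $p$-values}\label{sec:adj}

Consider the raw ordering. For $i\in J$, let $\pi_i(J)$ be the solution $a\in[P_i,\max_{j\in J}P_j)$ of the piecewise linear equation
\[
\int_{P_i}^{a}\frac{dt}{w(\{j\in J:P_j>t\})}=\tilde P_i ,
\]
and let $\pi_i(J)=\max_{j\in J}P_j$ if there is no such solution. Put $J_1=M$. For $r=1,\dots,m$, let $i_r$ minimize $\pi_i(J_r)$ over $i\in J_r$, put $J_{r+1}=J_r-i_r$, and define
\[
P^{\,adj}_{i_r}=\max_{s\le r}\pi_{i_s}(J_s).
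\]

\begin{proposition}\label{prop:adj}
For every $\alpha\in(0,1)$, WIP with the raw ordering rejects $H_i$ if and only if $P_i^{\,adj}\le\alpha$.
\end{proposition}

\section{Optimality of WIP and improvement of CWS}\label{sec:opt}

\subsection{Admissibility of WIP}

The competitors in the next theorem need not be stepwise, and they need not use the weights.

\begin{theorem}\label{thm:adm}
Let $R'$ be a measurable procedure that dominates WIP.
\begin{enumerate}
\item[(i)] If $R'$ controls the FWER at level $\alpha$ under PRDS, then it agrees with WIP at Lebesgue-almost every $p\in[0,1]^m$.
\item[(ii)] If $R'$ is $p$-value monotone and controls the FWER at level $\alpha$ for independent $p$-values, then it agrees with WIP everywhere.
\end{enumerate}
\end{theorem}

The theorem follows from exactness and consonance, whose role in admissibility is familiar from \citet{romano2011} and \citet{goeman2021}. By part (ii), two orderings give either the same procedure or two procedures of which neither dominates the other, as in Example~\ref{ex:order}. The advantage of the weighted ordering found by \citet{li2026} therefore does not carry over to WIP.

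\subsection{Inadmissibility of CWS}

WIP does not make every rejection of CWS. A user who wants to keep all of those rejections can still add to them. Let $m\ge2$, let $\omega$ be the sum of the two smallest weights, and put $N(t)=w(\{j\in M:P_j>t\})$.

\begin{procedure}[\textbf{Augmented Simes procedure, ASP}]
Let $T$ be the largest $t\in[0,\alpha]$ with $(2t-\alpha)N(t)\le\omega(\alpha-t)$. Reject $H_i$ if CWS rejects it or if
\begin{equation}\label{eq:hybrid}
P_i\le\min\Big\{T,\ \frac{w_i}{w_i+N(T)}\,\alpha\Big\}.
\end{equation}
\end{procedure}

\begin{theorem}\label{thm:asp}
ASP controls the FWER under PRDS. For every $m\ge3$ and all weights, it rejects strictly more than CWS on a set of positive Lebesgue measure. Hence CWS, and in particular Hommel's procedure, is inadmissible under PRDS for $m\ge3$.
\end{theorem}

\begin{remark}
For equal weights, rule \eqref{eq:hybrid} finds the first $d$ with $Q_d\le(d+1)\alpha/(2d)$, if there is one, and rejects all $H_i$ with $P_i\le\alpha/d$. This is the hybrid procedure of \citet{gou2014} with their recommended constants, and it was the model for \eqref{eq:hybrid}. Theorem~\ref{thm:asp} proves that their procedure is valid under PRDS, even when its rejections are pooled with Hommel's.
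\end{remark}

Since $T\ge\alpha/2$, ASP rejects any $H_i$ with $P_i\le\min\{\alpha/2,\ \alpha w_i/(w_i+N(\alpha/2))\}$. Other hypotheses with $p$-values below $\alpha/2$ thus cost nothing in this Bonferroni correction, whether or not they are rejected. The rule has the form of an adaptive Bonferroni procedure \citep{guo2009}.

\smallskip
\textit{Under PRDS, then, WIP cannot be improved, while CWS can be improved for every choice of three or more weights.}

\section{Real data analysis: a clinical example}\label{sec:data}

Table~\ref{tab} revisits the Type 2 diabetes trial analyzed by \citet{li2026}, with their weights. The WAP and WHP columns are taken from that paper.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Hypothesis & Weight & Raw $p$-value & WAP & WHP & CWS & WIP\\
\midrule
$H_1$ & 6 & 0.011 & 0.0348 & 0.0348 & 0.0275 & 0.0252\\
$H_2$ & 6 & 0.023 & 0.0585 & 0.0498 & 0.0345 & 0.0345\\
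$H_3$ & 5 & 0.006 & 0.0288 & 0.0288 & 0.0240 & 0.0216\\
$H_4$ & 4 & 0.018 & 0.0585 & 0.0498 & 0.0315 & 0.0345\\
$H_5$ & 2 & 0.042 & 0.0630 & 0.0630 & 0.0630 & 0.0630\\
$H_6$ & 1 & 0.088 & 0.0880 & 0.0880 & 0.0880 & 0.0880\\
\bottomrule
\end{tabular}
\caption{Adjusted $p$-values in the diabetes trial. WIP uses the raw ordering. The last two columns presume PRDS.}
\label{tab}
\end{table}

WIP lowers the four smallest adjusted $p$-values of WHP by $25\%$ to $31\%$. Compared with CWS, it gives smaller values for $H_1$ and $H_3$ and a larger one for $H_4$.

\section{Conclusion}\label{sec:conc}

Under PRDS, a weighted procedure can make all the rejections of the weighted Holm and Hochberg procedures, use the full level for every set of independent true nulls, and remain monotone, consonant and computable in one pass. WIP does so for every ordering, and it is admissible. The closed weighted Simes procedure is inadmissible, and ASP improves it uniformly.

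These results have two limits. They rely on PRDS, so WHP remains the appropriate choice when nothing is known about the dependence. Also, WIP does not dominate CWS, and we do not claim that ASP is admissible. Finding an explicit admissible procedure that dominates CWS for all $m$ remains open.

\section{Proofs}\label{sec:proofs}

\subsection{A probability bound under PRDS}

For a coordinatewise nonincreasing function $G$ on $(0,1]^I$, define
\[
D_iG(p)=\liminf_{n\to\infty}\,n\{G(p-e_i/n)-G(p)\}\ \ge0,
\]
where $e_i$ is the $i$th unit vector. In all our applications this is the negative of the left partial derivative. We write $p_{-i}$ for $p$ without its $i$th coordinate, and $p^{(i)}$ for $p$ with that coordinate set to zero.

\begin{lemma}\label{lem:key}
Let $I=I_0$, and let $\mathcal E\subseteq[0,1]^I$ be a decreasing Borel set. Suppose there are coordinatewise nonincreasing Borel functions $G_i:(0,1]^I\to[0,a_i]$ such that
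\[
\sum_{i\in I}D_iG_i(p)\ge1\quad\text{for all }p\in\mathcal E\cap(0,1]^I .
\]
Then $\Pr((P_i)_{i\in I}\in\mathcal E)\le\sum_{i\in I}a_i$ under PRDS.
\end{lemma}

The choice $G_i=(1-p_i/c(p_{-i}))_+$ with $c$ nonincreasing corresponds to the dependency-control inequality of \citet{br2008}. For WIP we need functions that are not convex in $p_i$, and hence are not mixtures of these.

\begin{proof}
Write $P=(P_i)_{i\in I}$.

\smallskip\noindent\textbf{Step 1. Reduction to uniform margins.} Let $F_j$ be the distribution function of $P_j$, and let the $V_j$ be independent uniform variables, independent of $P$. The randomized probability integral transform $U_j=(1-V_j)F_j(P_j-)+V_jF_j(P_j)$ is uniform. It satisfies $U_j\le F_j(P_j)\le P_j$, and $P_j=F_j^{-1}(U_j)$ almost surely. The distribution of $P_{-i}$ given $U_i=u$ is therefore its distribution given $P_i=F_i^{-1}(u)$. Since each $U_j$ is nondecreasing in $P_j$, the vector $U$ satisfies PRDS. Since $\mathcal E$ is decreasing, $\Pr(P\in\mathcal E)\le\Pr(U\in\mathcal E)$. We may thus assume that each $P_j$ is uniform.

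\smallskip\noindent\textbf{Step 2. The bound.} Let $\nu_x$ be the distribution of $P_{-i}$ given $P_i=x$, and put $\phi(x)=\int G_i(x,q)\,\nu_x(dq)\in[0,a_i]$. For $0<\delta<x$, PRDS gives $\int G_i(x-\delta,q)\,\nu_x(dq)\le\phi(x-\delta)$. Hence
\[
\mathbb E\big[\{G_i(P-\delta e_i)-G_i(P)\}\mathbf 1\{P_i>\delta\}\big]
\le\int_\delta^1\{\phi(x-\delta)-\phi(x)\}\,dx\le a_i\delta .
\]
Take $\delta=1/n$ and divide by $\delta$. Fatou's lemma gives $\mathbb E\,D_iG_i(P)\le a_i$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ctp}}

Lowering $p$-values or deleting indices can only decrease $B_i^J$, and lowering $p_i$ lengthens the interval of integration. Hence:
\begin{equation}\label{eq:mono}
\text{if $J$ releases $i$ at $p$, then $J'$ releases $i$ at $p'$ whenever $i\in J'\subseteq J$ and $p'\le p$.}
\end{equation}

Let $A=A(p)$ be the final retained set. We claim that $A$ releases none of its members, and that every $J\not\subseteq A$ releases some member. This is clear if all $p_i\le\alpha$, when $A=\varnothing$. Otherwise, consider a visited index $i$. An index $j$ visited after $i$ has $Z_j\le Z_i\le g_i(t)$ for $t\in[p_i,\alpha]$, so it contributes nothing to the integral for $i$. Thus WIP rejects $H_i$ if and only if $A+i$ releases $i$, which proves the first part of the claim. If $J\not\subseteq A$, let $i$ be the first visited member of $J\setminus A$. All members of $J$ with score above $Z_i$ lie in $A$. So $B_i^J\le B_i^{A+i}$ on $[p_i,\alpha]$, and $J$ releases $i$.

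By the claim, the CTP rejects $H_J$ exactly when $J\not\subseteq A$. It therefore coincides with WIP and is consonant. Monotonicity follows from \eqref{eq:mono}. \hfill$\square$

\subsection{Proofs of Theorem \ref{thm:power} and Proposition \ref{prop:hommel}}

We may assume that some $p$-value exceeds $\alpha$. Let $S$ satisfy \eqref{eq:self}. The initial retained set is disjoint from $S$. If $A$ is still disjoint from $S$ when $i\in S$ is visited, the integral in \eqref{eq:wip} is at least $(\alpha-P_i)/w(M\setminus S)\ge P_i/w_i$. So no member of $S$ is ever retained. The rejection sets of WHP and WAP satisfy \eqref{eq:self}, because the current set $J$ contains $(M\setminus S)+i$ when $H_i$ is rejected. Hochberg's rejection set satisfies \eqref{eq:self} by definition. This proves the theorem.

For the proposition, take all weights equal to one and let $P_i\le\alpha/(h+1)$. Since $Q_h>\alpha/h$, we have $h<m$. By maximality of $h$, some $j\le h+1$ has $Q_j\le s:=(h+2-j)\alpha/(h+1)$. Here $j\ge2$, since $Q_1>\alpha$, and $s\ge P_i$. On $[s,\alpha]$ the denominator in \eqref{eq:wip} is at most $j-1$. The integral is therefore at least $(\alpha-s)/(j-1)=\alpha/(h+1)$. \hfill$\square$

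\subsection{Proof of Theorem \ref{thm:fwer}}

Fix $I=I_0\ne\varnothing$, put $W=w(I)$, and let $\mathcal E_I\subseteq[0,1]^I$ be the rejection region of the local test of $H_I$. It is decreasing by \eqref{eq:mono}. By Proposition~\ref{prop:ctp}, a false rejection implies $(P_i)_{i\in I}\in\mathcal E_I$. The converse holds when the other $p$-values are zero, because then $A\subseteq I$, and $A\ne I$ on $\mathcal E_I$. It suffices to show that $\mathcal E_I$ has probability at most $\alpha$ under PRDS and has Lebesgue measure $\alpha$. We construct nonincreasing functions $K_i:(0,1]^I\to[0,\alpha]$ such that
\begin{equation}\label{eq:div}
\sum_{i\in I}w_iD_iK_i\ \ge\ W\,\mathbf 1_{\mathcal E_I},\quad\text{with equality almost everywhere.}
\end{equation}

\smallskip\noindent\textbf{Step 1. Construction.} Let $p\in(0,1]^I$ and $i\in J\subseteq I$. If no $p_j$ with $j\in J-i$ exceeds $\alpha$, put $\theta_i^J=\alpha$. Otherwise the function
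\[
c_i^J(t)=w_i\int_t^\alpha\frac{ds}{B_i^J(s)},\qquad t\in[0,\alpha],
\]
does not depend on $p_i$, and it is continuous, piecewise linear and strictly decreasing. Let $\theta_i^J$ solve $c_i^J(\theta_i^J)=p_i$, with $\theta_i^J=0$ if $p_i>c_i^J(0)$. In both cases,
\[
J\text{ releases }i\iff\theta_i^J\ge p_i .
\]
Moreover, $\theta_i^J$ is nonincreasing in $p$ and in $J$, and it is continuous in $p_i$. Define
\[
y^J=\max\{g_l(\theta_l^J):l\in J,\ \theta_l^J\ge p_l\},\qquad\max\varnothing=-\infty .
\]
Then $y^J<\infty$, $y^J$ is nonincreasing in $p$, and $p\in\mathcal E_I$ if and only if $y^I>-\infty$. Next put
\[
r_i=\max\big(\{0\}\cup\{t\in[0,\alpha]:g_i(t)\le y^{I-i}\}\big).
\]
This is a nonincreasing function of $p_{-i}$ alone, and $p_i\le r_i$ if and only if $Z_i\le y^{I-i}$. Finally, write $\theta_i=\theta_i^I$ and define
\[
K_i(p)=\big(\max\{\theta_i,r_i\}-p_i\big)_+ .
\]
This is a nonincreasing Borel function with values in $[0,\alpha]$. As a function of $p_i$, it is continuous and piecewise linear, tends to $\alpha$ at $0$, and vanishes at $1$. Hence
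\begin{equation}\label{eq:mass}
\int_0^1D_iK_i(p)\,dp_i=\alpha\quad\text{for every }p_{-i}.
\end{equation}

\smallskip\noindent\textbf{Step 2. Deleting one index.} We need two facts.
\begin{enumerate}
\item[(a)] If $Z_i\le y^{I-i}$, then $y^{I-i}\le y^I$.
\item[(b)] If $k$ attains the maximum in $y^I$ and $i\ne k$, then $y^{I-i}\ge y^I$.
\end{enumerate}
Fact (b) holds because $\theta_k^{I-i}\ge\theta_k\ge p_k$. For (a), note that $Z_i$ is finite, so $p_i\le\alpha$. Let $l$ attain the maximum in $y^{I-i}$, and put $t=\theta_l^{I-i}\ge p_l>0$. If no $p$-value in $I-i-l$ exceeds $\alpha$, then $\theta_l=\alpha=t$. Otherwise, for $s\ge t$ we have $g_l(s)\ge y^{I-i}\ge Z_i$, so $B_l^I(s)=B_l^{I-i}(s)$. Thus $c_l^I(t)=c_l^{I-i}(t)=p_l$, and again $\theta_l=t$. In both cases $y^I\ge g_l(t)=y^{I-i}$.

\smallskip\noindent\textbf{Step 3. The derivatives.} If all $p_j\le\alpha$, then $D_iK_i=1$ for every $i$, and \eqref{eq:div} holds with equality. Assume from now on that some $p_j>\alpha$. Then
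\begin{equation}\label{eq:deriv}
D_iK_i=
\begin{cases}
0,& p_i>\max\{\theta_i,r_i\},\\
1,& p_i\le r_i\text{ and }\theta_i<r_i,\\
1+B_i^I(\theta_i)/w_i,& \theta_i\ge\max\{p_i,r_i\}.
\end{cases}
\end{equation}
In the last case $p_i\le\alpha$, so $\theta_i$ is obtained by inverting $c_i^I$. Lowering $p_i$ moves $\theta_i$ to the right, and the right derivative of $c_i^I$ is $-w_i/B_i^I$ because $B_i^I$ is right-continuous. This gives the stated value.

\smallskip\noindent\textbf{Step 4. The inequality.} Put $y=y^I$, and consider first an index with $Z_i>y$. It is not released by $I$, since otherwise $y\ge g_i(\theta_i)\ge Z_i$. Also $p_i>r_i$ by (a). Hence $D_iK_i=0$. In particular, all terms in \eqref{eq:div} vanish outside $\mathcal E_I$, where $y=-\infty$.

Now let $p\in\mathcal E_I$, and let $k$ attain the maximum in $y$, so that $Z_k\le y=g_k(\theta_k)$. If $i\ne k$ and $Z_i\le y$, then $p_i\le r_i$ by (b), and so $D_iK_i\ge1$. For the index $k$, either $y^{I-k}<Z_k\le y$, or (a) gives $y^{I-k}\le y$. In both cases $r_k\le\theta_k$, and \eqref{eq:deriv} yields
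\[
w_kD_kK_k=w_k+B_k^I(\theta_k)=w_k+w(\{j\in I:Z_j>y\}).
\]
Adding these contributions proves the inequality in \eqref{eq:div}. Lemma~\ref{lem:key} with $G_i=w_iK_i/W$ now gives $\mathrm{FWER}\le\alpha$ under PRDS.

\smallskip\noindent\textbf{Step 5. Equality.} The inequality in Step 4 is strict only if $D_iK_i>1$ for some $i\ne k$ with $Z_i\le y$. For such an index, $\theta_i\ge r_i\ge p_i$, so $I$ releases $i$. By (b), $g_i(\theta_i)\le y\le y^{I-i}$, which gives $\theta_i\le r_i$. Thus $\theta_i=r_i>0$, that is, $p_i=c_i^I(r_i)$. The right side depends only on $p_{-i}$, so these points form a null set. Integrating \eqref{eq:div} and using \eqref{eq:mass} shows that $\mathcal E_I$ has Lebesgue measure $\alpha$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:graph}}

For $i\in S\subseteq I$, put $c_i(S,I)=\alpha_i((I\setminus S)+i)$, which is nondecreasing in $S$. Call $S$ \emph{self-consistent in $I$} if $p_i\le c_i(S,I)$ for all $i\in S$.

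\smallskip\noindent\textbf{Part (i).} Let $S$ be self-consistent in $M$. As long as $A\subseteq M\setminus S$, every $i\in S$ has $p_i\le\alpha_i(A+i)$. So no member of $S$ is ever added to $A$. At termination $M\setminus A$ is self-consistent, and hence it is the largest self-consistent set. That set grows when $p$ decreases. It contains the step-down rejection set, which is self-consistent by monotonicity of the critical values.

\smallskip\noindent\textbf{Part (ii).} We first show that for every nonempty $I$ there is a vector $(a_i)_{i\in I}$ with $\sum_ia_i=\alpha$, $a_i\ge\alpha_i(I)$, and
\begin{equation}\label{eq:cover}
\sum_{i\in S}\frac{a_i}{c_i(S,I)}\ge1
\end{equation}
for every nonempty $S\subseteq I$ for which all denominators are positive.

For $|I|=1$, take $a_i=\alpha$. For $|I|\ge2$, let $a^{j}$ be such a vector for $I-j$, extended by $a^j_j=0$. The matrix $L_{ij}=a_i^j-\alpha_i(I)$ has nonnegative off-diagonal entries, and each of its columns sums to $\rho=\alpha-\sum_i\alpha_i(I)\ge0$. Thus $L-\rho\,\mathrm{Id}$ is the transpose of the generator of a finite Markov chain. A stationary distribution $\lambda$ of this chain satisfies $L\lambda=\rho\lambda\ge0$. Put $a=\sum_j\lambda_ja^j$. Then $\sum_i a_i=\alpha$ and $a_i-\alpha_i(I)=(L\lambda)_i\ge0$, which also gives \eqref{eq:cover} for $|S|=1$. If $|S|\ge2$, then for every $j$ the set $S-j$ is nonempty, and $c_i(S-j,I-j)\ge c_i(S,I)$ for $i\in S-j$. So every $a^j$ satisfies \eqref{eq:cover}, and hence so does $a$. This completes the induction.

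Now take $I=I_0$, and let $S(p)$ be the largest self-consistent set in $I$. The rejected true nulls form a self-consistent set in $I$, so a false rejection implies the decreasing event $\mathcal E=\{S(p)\ne\varnothing\}$. Put
\[
\tau_i=c_i(S(p^{(i)}),I),\qquad G_i(p)=a_i(1-p_i/\tau_i)_+,
\]
with $G_i=0$ if $\tau_i=0$. These functions are nonincreasing. If $i\in S(p)$, then $S(p)\subseteq S(p^{(i)})$ and $p_i\le c_i(S(p),I)\le\tau_i$. So $S(p^{(i)})$ is self-consistent at $p$, and it equals $S(p)$. For $p\in(0,1]^I$ and $i\in S(p)$ we obtain $D_iG_i=a_i/c_i(S(p),I)$. Inequality \eqref{eq:cover} and Lemma~\ref{lem:key} give $\Pr(\mathcal E)\le\alpha$.

\smallskip\noindent\textbf{Part (iii).} Suppose $\sigma=\sum_{i\in I}\alpha_i(I)>\alpha$. Let $I_0=I$, and set the other $p$-values to zero. Fix $\varepsilon\in(0,\alpha)$ and put $\delta=\varepsilon/(1-\alpha+\varepsilon)$. With probability $\alpha-\varepsilon$, draw the null $p$-values independently from $U[0,\alpha]$. Otherwise draw them independently from $\delta\,U[0,\alpha]+(1-\delta)\,U(\alpha,1]$.

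The margins are uniform. Given $P_i=x\le\alpha$, the other null $p$-values follow a fixed mixture of the two components. Given $P_i=x>\alpha$, they follow the second component, which is stochastically the larger. Hence PRDS holds.

In the first component all hypotheses are rejected. In the second, $H_i$ is rejected if $P_i\le\alpha_i(I)$ and the other null $p$-values exceed $\alpha$. These events are disjoint, since $\alpha_i(I)\le\alpha$. Therefore
\[
\mathrm{FWER}\ge\alpha-\varepsilon+\varepsilon(1-\delta)^{|I|-1}\sigma/\alpha,
\]
which exceeds $\alpha$ for small $\varepsilon$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:adj}}

By \eqref{eq:release}, $J$ releases $i$ at level $\alpha$ if and only if $\pi_i(J)\le\alpha$. Let $r$ be the first index with $\pi_{i_r}(J_r)>\alpha$, with $r=m+1$ if there is none. Then $J_r=\{i:P_i^{\,adj}>\alpha\}$. This set releases none of its members, so $J_r\subseteq A$. Conversely, suppose $s<r$ and $A\subseteq J_s$. Then $i_s\notin A$, since otherwise $A$ would release $i_s$ by \eqref{eq:mono}. By induction, $A\subseteq J_r$. \hfill$\square$

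\subsection{Proof of Theorem \ref{thm:adm}}

We use two facts from the proof of Theorem~\ref{thm:fwer}. Each $\mathcal E_I$ has Lebesgue measure $\alpha$, and WIP rejects a member of $I$ whenever $p_I\in\mathcal E_I$ and $p_{M\setminus I}=0$.

\smallskip\noindent\textbf{Part (i).} Suppose the two procedures differ on a set of positive measure. Then, for some nonempty $I$, the set $\{p:A(p)=I,\ R'(p)\cap I\ne\varnothing\}$ has positive measure. By Fubini's theorem, its section $\mathcal F\subseteq[0,1]^I$ at some $p_{M\setminus I}=q$ has positive measure $|\mathcal F|$. Since $A(p)$ releases none of its members, $\mathcal F$ is disjoint from $\mathcal E_I$.

Let $I_0=I$, with independent uniform $p$-values $P_I$. Set $P_{M\setminus I}=0$ if $P_I\in\mathcal E_I$, and $P_{M\setminus I}=q$ otherwise. The whole vector is a nondecreasing function of $P_I$, so PRDS holds, even if the false nulls are included in Definition~\ref{def:prds}. The FWER of $R'$ is at least $\alpha+|\mathcal F|$, a contradiction.

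\smallskip\noindent\textbf{Part (ii).} Suppose $R'(q)$ meets $I=A(q)$ for some $q\in[0,1]^m$. All coordinates of $q_I$ are positive, and at least one exceeds $\alpha$. Lower them all by $\varepsilon$. For small $\varepsilon$ the set of coordinates above $\alpha$ is unchanged, and the integrals in \eqref{eq:release} converge to their original values as $\varepsilon\downarrow0$. So for small $\varepsilon$ the lowered point lies outside $\mathcal E_I$. Since $\mathcal E_I$ is decreasing, so does the whole box $\prod_{j\in I}[q_j-\varepsilon,q_j]$.

Take $P_I$ independent and uniform, and $P_{M\setminus I}=0$. By monotonicity, $R'$ rejects a true null throughout the box. Its FWER is at least $\alpha+\varepsilon^{|I|}$, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:asp}}

ASP rejects only hypotheses with $P_i\le\alpha$, so we may assume that $I=I_0$ has at least two elements. Then $W=w(I)\ge\omega$. For $p\in[0,1]^I$, put $N_I(t)=w(\{j\in I:p_j>t\})$, and consider two conditions on $t\in[0,\alpha]$:
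\[
\text{(S)}\quad\alpha N_I(t)\le W(\alpha-t),\qquad\qquad
\text{(H)}\quad(2t-\alpha)N_I(t)\le\omega(\alpha-t).
\]
Let $t_0=\alpha(1+\omega/W)/2$. Then (H) implies (S) for $t\ge t_0$, and (S) implies (H) for $t\le t_0$. Condition (H) holds at $\alpha/2$, and both conditions pass to increasing limits because $N_I$ is nonincreasing. Hence there is a largest $t$ satisfying at least one of them, which we call $u$. The same argument shows that $T$ exists. Put
\[
B=N_I(u),\qquad C=\Big\{i\in I:p_i\le u,\ p_i\le\frac{\alpha w_i}{w_i+B}\Big\}.
\]
When $p$ decreases, $u$ and $C$ can only grow and $B$ can only fall. Thus $\mathcal E=\{C\ne\varnothing\}$ is decreasing.

\smallskip\noindent\textbf{Step 1. A false rejection implies $\mathcal E$.} Suppose $i\in I$ satisfies \eqref{eq:hybrid}. Since $N_I\le N$, condition (H) holds at $T$. So $T\le u$ and $B\le N(T)$, and hence $i\in C$.

Suppose instead that CWS rejects $H_i$. Then \eqref{eq:simes} holds for $J=\{l\in I:p_l>u\}+i$ and some $j\in J$. If $p_j>u$, then \eqref{eq:simes} gives $p_j\le\alpha$ and $\alpha N_I(p_j)\le w(J)(\alpha-p_j)$. So (S) holds at $p_j$, contradicting the maximality of $u$. Therefore $j=i$ and $p_i\le u$, and \eqref{eq:simes} reads $p_i\le\alpha w_i/(w_i+B)$. Again $i\in C$.

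\smallskip\noindent\textbf{Step 2. Construction.} We first note that
\begin{equation}\label{eq:cu}
p_i\le u\quad\Longrightarrow\quad\frac{\alpha w_i}{w_i+B}\le\alpha\Big(1-\frac BW\Big)\le u .
\end{equation}
The first inequality holds because $w_i+B\le W$. If the second failed, (S) would hold at $\alpha(1-B/W)>u$.

Let $u_i,B_i,C_i$ be the values of $u,B,C$ at $p^{(i)}$, so that $i\in C_i$. Put $c_i=\alpha w_i/(w_i+B_i)$, which is at most $u_i$ by \eqref{eq:cu}. Define
\[
\gamma_i=\begin{cases}
1,&u_i\ge t_0,\\
u_i/\alpha,&u_i<t_0\text{ and }C_i\ne\{i\},\\
0,&u_i<t_0\text{ and }C_i=\{i\},
\end{cases}
\]
and
\[
K_i(p)=\alpha\gamma_i(1-p_i/u_i)_++\alpha(1-\gamma_i)(1-p_i/c_i)_+ .
\]
The quantities $\gamma_i,u_i,c_i$ are nonincreasing functions of $p_{-i}$. The expression for $K_i$ is nondecreasing in $u_i$ and $c_i$, and also in $\gamma_i$ because $c_i\le u_i$. Thus $K_i$ is nonincreasing in $p$, with values in $[0,\alpha]$.

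\smallskip\noindent\textbf{Step 3. The bound.} Let $p\in\mathcal E\cap(0,1]^I$ and $S=\{i\in I:p_i\le u\}$, so that $w(S)=W-B$. For $i\in S$, setting $p_i$ to zero leaves $N_I$ unchanged on $[u,\alpha]$. Hence $u_i=u$, $B_i=B$ and $C_i=C+i$, and
\[
w_iD_iK_i=\gamma_i\,\frac{\alpha w_i}{u}+(1-\gamma_i)(w_i+B)\,\mathbf 1\{i\in C\}.
\]
We sum over $i\in S$ in three cases.
\begin{itemize}
\item If $u\ge t_0$, then (S) holds at $u$, and the sum is $\alpha(W-B)/u\ge W$.
\item If $u<t_0$ and $C=\{k\}$, then $k$ contributes $w_k+B$ and every other $i\in S$ contributes $w_i$. The sum is $W$.
\item If $u<t_0$ and $|C|\ge2$, the sum is at least $W-B+(1-u/\alpha)(\omega+2B)$. This is at least $W$, because (H) holds at $u$.
\end{itemize}
Lemma~\ref{lem:key} with $G_i=w_iK_i/W$ gives $\mathrm{FWER}\le\alpha$.

\smallskip\noindent\textbf{Step 4. Strict improvement.} Let $m\ge3$. Relabel so that $\omega=w_1+w_2$, and put $v=\omega+w_3$. Take
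\[
p_1=\frac{\alpha w_1}{w_1+w_3},\qquad p_2=\frac{\alpha v}{v+w_3},\qquad p_3>\alpha,
\]
with all other $p$-values at most $p_1$. Since $\alpha w_1/v<p_1<\alpha\omega/v<p_2$, the test \eqref{eq:simes} does not reject $H_{\{1,2,3\}}$, and CWS retains $H_1$. On the other hand, $N(p_2)=w_3$ and $(2p_2-\alpha)w_3=\omega(\alpha-p_2)$. So $T\ge p_2$ and $N(T)=w_3$, and \eqref{eq:hybrid} rejects $H_1$. Both conclusions persist when $p_1$ and $p_2$ are lowered slightly, which gives a set of positive measure. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Ausubel(2004)]{ausubel2004}
Ausubel, L. M. (2004). An efficient ascending-bid auction for multiple objects. \emph{American Economic Review} 94, 1452--1475.

\bibitem[Benjamini and Hochberg(1997)]{bh1997}
Benjamini, Y. and Hochberg, Y. (1997). Multiple hypotheses testing with weights. \emph{Scandinavian Journal of Statistics} 24, 407--418.

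\bibitem[Benjamini and Yekutieli(2001)]{by2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29, 1165--1188.

\bibitem[Blanchard and Roquain(2008)]{br2008}
Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electronic Journal of Statistics} 2, 963--992.

\bibitem[Bretz et~al.(2009)]{bretz2009}
Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. \emph{Statistics in Medicine} 28, 586--604.

\bibitem[Bretz et~al.(2011)]{bretz2011}
Bretz, F., Posch, M., Glimm, E., Klinglmueller, F., Maurer, W. and Rohmeyer, K. (2011). Graphical approaches for multiple comparison procedures using weighted Bonferroni, Simes, or parametric tests. \emph{Biometrical Journal} 53, 894--913.

\bibitem[Goeman(2026)]{goeman2026}
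Goeman, J. (2026). A uniform improvement of the Benjamini--Hochberg procedure via e-closure. arXiv:2606.01854.

\bibitem[Goeman et~al.(2021)]{goeman2021}
Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Annals of Statistics} 49, 1218--1238.

\bibitem[Gou(2024)]{gou2024}
Gou, J. (2024). Reverse graphical approaches for multiple test procedures. \emph{Journal of Biopharmaceutical Statistics} 34, 90--110.

\bibitem[Gou et~al.(2014)]{gou2014}
Gou, J., Tamhane, A. C., Xi, D. and Rom, D. (2014). A class of improved hybrid Hochberg--Hommel type step-up multiple test procedures. \emph{Biometrika} 101, 899--911.

\bibitem[Guo(2009)]{guo2009}
Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under dependence. \emph{Biometrika} 96, 1012--1018.

\bibitem[Hochberg(1988)]{hochberg1988}
Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.

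\bibitem[Holm(1979)]{holm1979}
Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics} 6, 65--70.

\bibitem[Hommel(1988)]{hommel1988}
Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika} 75, 383--386.

\bibitem[Hommel et~al.(2007)]{hommel2007}
Hommel, G., Bretz, F. and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. \emph{Statistics in Medicine} 26, 4063--4073.

\bibitem[Karmakar et~al.(2025)]{karmakar2025}
Karmakar, R., Heller, R. and Rosset, S. (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.

\bibitem[Li and Guo(2026)]{li2026}
Li, B. and Guo, W. (2026). Weighted Holm procedures: theory, properties, and recommendations. arXiv:2604.20016.

\bibitem[Rom(1990)]{rom1990}
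Rom, D. M. (1990). A sequentially rejective test procedure based on a modified Bonferroni inequality. \emph{Biometrika} 77, 663--665.

\bibitem[Romano et~al.(2011)]{romano2011}
Romano, J. P., Shaikh, A. and Wolf, M. (2011). Consonance and the closure method in multiple testing. \emph{International Journal of Biostatistics} 7, Article 12.

\bibitem[Sarkar(1998)]{sarkar1998}
Sarkar, S. K. (1998). Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. \emph{Annals of Statistics} 26, 494--504.

\bibitem[Tamhane and Liu(2008)]{tamhane2008}
Tamhane, A. C. and Liu, L. (2008). On weighted Hochberg procedures. \emph{Biometrika} 95, 279--294.

\bibitem[Xi and Bretz(2019)]{xi2019}
Xi, D. and Bretz, F. (2019). Symmetric graphs for equally weighted tests, with application to the Hochberg procedure. \emph{Statistics in Medicine} 38, 5268--5282.

\bibitem[Zehetmayer et~al.(2024)]{zehetmayer2024}
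Zehetmayer, S., Koenig, F. and Posch, M. (2024). A general consonance principle for closure tests based on $p$-values. \emph{Statistical Methods in Medical Research} 33, 1595--1609.

\end{thebibliography}

\end{document}
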